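# Storage and Recall in Incremental Scale-Space Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variation diminishing has been proposed as a property that separates an efficient memory from a general fading memory. This paper quantifies that efficiency. We consider fading memories with bounded scalar input that are order-preserving variation diminishing on *increments*, that is, on differences of trajectories. No linearity, smoothness or state-space model is assumed. Our main result concerns the least uniform error with which the free response can be recovered from $n$ numbers that depend continuously on the past. Within a factor of two, this error equals the largest amplitude at which two free responses can cross $n$ times. The upper bound is achieved by replacing the past with a binary signal that switches at most $n$ times.

We apply the result to RC ladders with linear capacitors, monotone Lipschitz leaks, and nonlinear series resistors whose positive slopes vary by a bounded factor. Their free response is stored to accuracy $\epsilon$ in $O(\log^2(\Lambda/\epsilon))$ numbers, where $\Lambda$ is a ratio of two time constants. The bound does not otherwise depend on the length of the ladder, and the exponent is optimal.

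## I. Introduction

How much of its past must a system keep? For a linear system, the Hankel operator gives the answer. Its rank is the minimal state dimension, and its singular values give the least error achievable with fewer states [1]. For nonlinear systems, fading memory guarantees that finitely many states suffice for a given accuracy on a compact class of inputs [2]. It does not say how many are needed or what they should record.

Wu and Sepulchre [3] argue that an efficient memory needs more structure, and they take that structure from scale-space theory. They ask that the Hankel operator be scale-covariant and *order-preserving variation diminishing* (OVD): the future output has no more sign changes than the past input. For linear systems, these axioms single out the relaxation systems of Willems [4]; see also [5]. For nonlinear fading memories, they prove universal approximation by a bank of first-order lags with a static readout. That theorem gives no bound on the number of lags, so it leaves open what variation diminishing contributes to efficiency.

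We answer this question for memories that satisfy the OVD axiom on increments. For linear systems this is the same axiom. For nonlinear systems it is stronger, and Example 2 shows that the main theorem fails without the strengthening. Shali and Sepulchre [6] also take an incremental view of relaxation, based on complete monotonicity.

We compare two quantities. *Storage* is the error of the best continuous summary of the past by $n$ numbers, and is defined by an optimization over all encoders and decoders. *Recall* is the amplitude at which the memory can play back $n$ sign changes, and is witnessed by two experiments. The main result is that they agree within a factor of two.

The closest earlier work is in approximation theory. Micchelli and Pinkus [7] found the exact widths of linear totally positive operators. Osipenko [8] found exact widths for classes of periodic functions defined by certain nonlinear operators with oscillation properties. Other approaches to nonlinear compression use smooth state-space models [9], holomorphy [10], or the structure of elastoplastic laws [11]. Our main theorem requires no periodicity, symmetry, convexity or differentiability.

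The paper makes two **contributions**.

1. For every incrementally OVD fading memory with bounded scalar input, we determine the optimal storage error within a factor of two, at every dimension. Binary signals with $n$ switches form a code that is optimal within this factor.
2. For the nonlinear RC ladders of Section IV, we prove a squared-logarithmic bound on the storage dimension, with optimal exponent. For sampled inputs, we obtain a recursive machine of comparable dimension that remains accurate for all time.

## II. Hankel Operators

Let $U$ be the set of measurable past inputs $u:\mathbb R_-\to[-1,1]$, with the metric
$$\int_{-\infty}^0e^s|u(s)-v(s)|\,ds .$$
Every weighted $L_2$ norm with a positive integrable weight induces the same topology on $U$. We write $\widetilde u(t)=u(-t)$. Future outputs belong to $C[0,\infty]$, the continuous functions on $\mathbb R_+$ that have a limit at infinity. The supremum norm is denoted by $\|\cdot\|$.

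A *memory* is a continuous map
$$H:U\to C[0,\infty].$$
The main example is the Hankel operator of a causal time-invariant system with fading memory on $U$. It sends a past input to the free response observed after the input is switched off at $t=0$. We do not include time-invariance in the definition, because the proofs also use time-varying systems.

A realization factors $H$ through a state. We measure how well this can be done with a state of given dimension.

**Definition 1 (Storage).** The $n$th *storage error* of $H$ is
$$s_n(H)=\inf_{E,D}\ \sup_{u\in U}\|Hu-D(E(u))\|,$$
where $E:U\to\mathbb R^n$ is continuous and $D:\mathbb R^n\to C[0,\infty]$ is arbitrary.

This is a version of the nonlinear width of [12]. Continuity prevents the encoder from hiding the whole past in the digits of one number. A model with $n$ states that depend continuously on the past cannot reproduce the free response with error below $s_n(H)$, whatever its architecture.

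## III. Storage and Recall

### A. Incremental Variation Diminishing

Let $f$ be a function on an interval, or a finite sequence. We write $f\in\Sigma_k$ if its domain splits into $k+1$ consecutive intervals, possibly empty, on which
$$f\ge0,\quad f\le0,\quad f\ge0,\ \dots$$
in that order. For inputs, the inequalities hold almost everywhere. Thus $f$ has at most $k$ sign changes, and it starts with a positive sign if it has exactly $k$. Note that $\pm\Sigma_{k-1}\subset\Sigma_k$.

**Definition 2 (Incremental OVD).** A memory $H$ is *incrementally OVD* if, for all $u,v\in U$ and $k\ge0$,
$$\widetilde u-\widetilde v\in\Sigma_k\quad\Longrightarrow\quad Hu-Hv\in\Sigma_k .$$

The OVD axiom of [3] corresponds to $v=0$ and $H0=0$.

**Example 1.** Linear relaxation systems with integrable impulse response are incrementally OVD, because their Hankel kernels are totally nonnegative [3], [13]. The property is preserved when continuous nondecreasing static maps are applied to the input and the output. Section IV gives examples with nonlinear dynamics.

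For a continuous function or a finite sequence $f$, define
$$a_k(f)=\max\Big\{0,\ \sup_{t_0<\dots<t_k}\ \min_{0\le i\le k}(-1)^if(t_i)\Big\}.$$
This is the amplitude at which $f$ changes sign $k$ times, starting with a positive sign. The functional $a_k$ is $1$-Lipschitz, and
$$f\in\Sigma_k\iff a_k(-f)=0. \tag{1}$$

**Definition 3 (Recall).** The $n$th *recall amplitude* of $H$ is
$$r_n(H)=\sup_{u,v\in U}a_n(Hu-Hv).$$

### B. The Switching Code

Let $B_n$ be the set of past inputs $b$ with values in $\{-1,1\}$ and $\widetilde b\in\Sigma_n$. Such a signal switches at most $n$ times, and it ends at $+1$ if it switches exactly $n$ times. The set $B_n$ is compact, being parametrized continuously by $n$ ordered switching times in $[-\infty,0]$.

**Theorem 1.** *Let $H$ be an incrementally OVD memory. For every $n\ge0$,*
$$\tfrac12\,r_n(H)\le s_n(H)\le r_n(H). \tag{2}$$
*More precisely, the following statements hold.*

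1. *The worst-case error of the switching code is exactly the recall amplitude:*
$$\sup_{u\in U}\ \min_{b\in B_n}\|Hu-Hb\|=r_n(H).$$
2. *The set $H(B_n)$ is homeomorphic to a compact subset of $\mathbb R^n$. For every $\eta>0$, there is a continuous map $P:H(U)\to H(B_n)$ with $\|Py-y\|\le r_n(H)+\eta$ for all $y\in H(U)$.*
3. *Suppose that $Hu-Hv$ strictly alternates in sign at $t_0<\dots<t_n$. Choose any values $c_i$ between $Hu(t_i)$ and $Hv(t_i)$. Then some $b\in B_{n+1}$ satisfies $Hb(t_i)=c_i$ for all $i$.*
4. *For every continuous $E:U\to\mathbb R^n$, there are $b,b'\in B_{n+1}$ with $E(b)=E(b')$ and $\|Hb-Hb'\|\ge r_n(H)$.*

Statement 3 explains the lower bound. Once the memory can recall one alternating pattern of $n+1$ samples, those samples can be written independently of one another. No continuous summary by $n$ numbers can keep track of all of them.

**Remark 1.** For a scale-covariant family $\{H_\tau\}$ in the sense of [3], the numbers $r_n$ and $s_n$ do not depend on $\tau$. One code serves all scales, with the switching times dilated by $\tau$.

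The case of zero error is a nonlinear counterpart of Kronecker's rank theorem.

**Corollary 1.** *An incrementally OVD memory factors as $H=D\circ E$, with $E:U\to\mathbb R^n$ continuous, if and only if the difference of any two distinct free responses has at most $n-1$ sign changes.*

Recall involves only two trajectories at a time. This reduces many nonlinear storage problems to linear ones.

**Corollary 2.** *Let $\mathcal K$ be a family of linear incrementally OVD memories. Let $H$ be a memory such that, for every $u,v\in U$, some $K\in\mathcal K$ satisfies $Hu-Hv=Ku-Kv$. Then $H$ is incrementally OVD and*
$$s_n(H)\le r_n(H)\le2\sup_{K\in\mathcal K}s_n(K).$$

The good encoders for the different operators $K$ need not be related in any way. The corollary still produces a single encoder for $H$, of the same dimension.

### C. Comparison with Banks of Lags

The next example shows why the axiom is imposed on increments.

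**Example 2.** Follow the lag $\dot x=-x+u$ by the readout $y=x(2+\sin(\omega\log|x|))$, with $y=0$ at $x=0$. The readout preserves signs, so this memory is OVD in the sense of [3]. Clearly $s_1=0$. The constant inputs $1$ and $e^{-\pi/\omega}$ give the responses
$$e^{-t}(2-\sin\omega t)\qquad\text{and}\qquad e^{-\pi/\omega}e^{-t}(2+\sin\omega t).$$
For any fixed $n\geq1$, we therefore have $r_n\ge1$ when $\omega$ is large, and (2) fails.

The approximants of [3] encode the past linearly. This can be far from optimal.

**Example 3.** The memory $\dot y=-y+u+u^2/4$ is incrementally OVD and has $s_1=0$. Consider any bank of $n$ lags with any static readout. Among the combinations of $\sin(j\pi s)$, $1\le j\le n+1$, restricted to $[-1,0]$, choose $u$ with $\|u'\|_{L_2}=1$ that leaves every lag at zero at time $0$.

The inputs $u$, $-u$ and $0$ belong to $U$ and to the Sobolev class of [3] with unit bounds. The bank cannot distinguish them, whereas
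$$Hu(0)+H(-u)(0)-2\,H0(0)=\tfrac12\int_{-1}^0e^su^2\,ds\ge\frac1{2e\pi^2(n+1)^2}.$$
Accuracy $\epsilon$ thus requires at least of order $\epsilon^{-1/2}$ lags, for a memory that one number stores exactly.

## IV. Nonlinear Relaxation and Logarithmic Storage

Consider an RC ladder with $N$ nodes, driven by a voltage at one end:
$$\begin{aligned}C_i\dot x_i&=g_i(x_{i-1}-x_i)-g_{i+1}(x_i-x_{i+1})-f_i(x_i),\qquad 1\le i\le N,\\ x_0&=u,\qquad y=x_1,\qquad g_{N+1}=0 .\end{aligned} \tag{3}$$

**Assumption 1.** The capacitances $C_i$ are positive constants. Each leak $f_i$ is Lipschitz and nondecreasing, and $f_i(0)=g_i(0)=0$. There are constants $G_i>0$ and $\kappa\ge1$ such that
$$G_i\le\frac{g_i(a)-g_i(a')}{a-a'}\le\kappa G_i\qquad(a\ne a',\ 1\le i\le N).$$

The nominal values $C_i$ and $G_i$ are arbitrary, and the nonlinearities may have corners. Two time constants enter the result:
$$\tau=\frac{C_1}{G_1},\qquad T=\max_{z\ne0}\frac{\sum_{i=1}^NC_iz_i^2}{\sum_{i=1}^NG_i(z_i-z_{i-1})^2}\quad(z_0=0).$$
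The first is the time constant of the input stage. The second is the slowest time constant of the nominal linear ladder without leaks.

**Theorem 2.** *There is an absolute constant $c$ with the following properties. Let (3) satisfy Assumption 1, and let $0<\epsilon\le\frac12$.*

1. *The Hankel operator $H$ of (3) is an incrementally OVD memory, and $s_n(H)\le r_n(H)\le\epsilon$ whenever*
$$n\ge c\sqrt\kappa\,\log^2\frac{\kappa T}{\tau\epsilon}. \tag{4}$$
2. *Let $0<h\le\tau$. For some $n\le c\sqrt\kappa\log^2(\kappa T/(h\epsilon))$, there are a compact set $Z\subset\mathbb R^n$ and continuous maps $E:U\to Z$, $F:Z\times[-1,1]\to Z$ and $R:Z\to\mathbb R$ with the following property. For every past input $u\in U$, and every future input equal to a constant $u_j\in[-1,1]$ on each interval $[jh,(j+1)h)$, the recursion*
$$z_0=E(u),\qquad z_{j+1}=F(z_j,u_j)$$
*satisfies $|R(z_j)-y(jh)|\le\epsilon$ for all $j\ge0$.*
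3. *For every $n\ge1$, there is a linear ladder with $\kappa=1$, $T/\tau\le e^{\sqrt n}$ and $s_n\ge e^{-c\sqrt n}$. Hence the exponent $2$ in (4) cannot be lowered.*

**Remark 2.** The two logarithms have a scale-space interpretation. The relevant past spans logarithmically many octaves of age, and each octave costs logarithmically many numbers. For linear time-invariant systems, bounds of this kind follow from rational approximation [14]. Theorem 2 shows that they persist when no transfer function is available.

## V. Conclusion and Future Research

For incrementally OVD memories, counting sign changes determines the optimal storage error within a factor of two. The past can be replaced by $n$ switching events, and no continuous code of dimension $n$ has less than half the worst-case error. This gives a precise sense in which event-based representations suit scale-space memory.

Three questions remain. For strictly totally positive linear kernels, the left inequality in (2) is an equality [7]; we do not know whether this holds in general. Theorem 2 bounds the state dimension only: it gives no Lipschitz bound for $F$ and no bound on the cost of evaluating it. Finally, its proof does not cover nonlinear capacitors.

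## VI. Proofs

We use the following classical facts. A matrix is *totally nonnegative* if all its minors are nonnegative.

**(F1)** A totally nonnegative matrix maps $\Sigma_k$ into $\Sigma_k$ [13, Ch. 5, §1].

**(F2)** The Gaussian kernel is strictly totally positive, so its integral operator $\Gamma$ on $C[0,1]$ maps $\Sigma_k$ into $\Sigma_k$. Moreover, if $f\ne0$ has fewer than $n$ sign changes, there are no points $t_0<\dots<t_n$ with $(-1)^i\Gamma f(t_i)\ge0$ for all $i$ [13, Ch. 5, §3].

**(F3)** Let $M(t)$ be bounded, measurable and tridiagonal, with nonnegative off-diagonal entries. Then the forward transition matrices of $\dot w=M(t)w$ are totally nonnegative [15], [16].

**(F4)** (Poincaré–Miranda [17].) A continuous map $[-1,1]^n\to\mathbb R^n$ has a zero if, for each $k$, its $k$th component is nonnegative on the face $\xi_k=1$ and nonpositive on the face $\xi_k=-1$.

### A. Proof of Theorem 1

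Representation by binary signals goes back to the Markov moment problem [18] and is central in [7]. The uniqueness argument in statement 2 is the usual one for unisolvent families [19]. Statement 4 adapts the separation argument of dimension theory [20].

Put $\Delta_k(f)=a_k(f)-a_k(-f)$. By (1),
$$\pm f\in\Sigma_k\quad\Longrightarrow\quad\pm\Delta_k(f)\ge0. \tag{5}$$

**Lemma 1.** *Let $f$ be continuous on $[0,\infty]$, or a finite sequence. If $\Delta_k(f)=0$ for $0\le k<n$, then $\max\{a_n(f),a_n(-f)\}=\|f\|$.*

*Proof.* Assume $f\neq0$. We have $\max\{a_0(f),a_0(-f)\}=\|f\|$. Suppose that the same holds at some order $k<n$. Since $\Delta_k(f)=0$, both $a_k(f)$ and $a_k(-f)$ equal $\|f\|$.

By compactness, there are $t_0<\dots<t_k$ and $t_0'<\dots<t_k'$ with
$$f(t_i)=(-1)^i\|f\|=-f(t_i').$$
In particular $t_0\ne t_0'$. Prepend the smaller of these two points to the other sequence. This gives $k+2$ alternating extrema and completes the induction. ∎

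We next map a cube into $B_n$. For $\xi=(\xi_0,\dots,\xi_{n-1})\in[-1,1]^n$ and $s<0$, set $\xi_n=1$, let $j(s)$ be the least index with $|\xi_j|>e^s$, and define
$$b_\xi(s)=\operatorname{sgn}\xi_{j(s)} .$$
The map $\xi\mapsto b_\xi$ is continuous, because $b_\xi(s)$ is locally constant in $\xi$ unless $e^s$ equals some $|\xi_j|$.

The index $j(s)$ is nondecreasing in $s$. If $\xi_k=\pm1$, then $j(s)\le k$. In that case $b_\xi$ switches at most $k$ times, and if it switches exactly $k$ times it ends at $\xi_k$. Therefore
$$b_\xi\in B_n,\qquad\qquad \xi_k=\pm1\ \Longrightarrow\ \pm b_\xi\in B_k. \tag{6}$$

For a binary $b$ and any $u\in U$, the difference $b-u$ has the sign of $b$ or vanishes. Hence
$$\pm b\in B_k\quad\Longrightarrow\quad\pm(Hb-Hu)\in\Sigma_k\quad\text{for all }u\in U. \tag{7}$$

**Statement 1.** Fix $u$ and let $f_\xi=Hb_\xi-Hu$. By (5)–(7), the map $\xi\mapsto(\Delta_k(f_\xi))_{k<n}$ satisfies the hypothesis of (F4), so it has a zero. At this zero Lemma 1 applies, and $a_n(-f_\xi)=0$ by (7). We have thus found $b\in B_n$ with
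$$\|Hb-Hu\|=a_n(Hb-Hu)\le r_n(H). \tag{8}$$

Conversely, suppose that $(-1)^i(Hu-Hv)(t_i)\ge d$ for some $t_0<\dots<t_n$. For any $b\in B_n$ we have $a_n(Hu-Hb)=0$, so $(-1)^i(Hu-Hb)(t_i)\le0$ for some $i$. For that index, $(-1)^i(Hb-Hv)(t_i)\ge d$. Hence $\min_{b\in B_n}\|Hb-Hv\|\ge d$.

**Statement 2.** Identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism. Let $\mathcal M=H(B_n)$, a compact set. If $m\ne m'$ belong to $\mathcal M$, then (7) gives $m-m'\in\Sigma_n\cap(-\Sigma_n)$. So $m-m'$ has fewer than $n$ sign changes, and it has positive integral against some polynomial of degree less than $n$. The moment map
$$\mu(m)=\Big(\int_0^1t^jm(t)\,dt\Big)_{0\le j<n}$$
is therefore injective on $\mathcal M$, and is a homeomorphism onto its image.

To construct $P$, consider the Gaussian averages
$$\Gamma_\sigma f(t)=\frac{\int_0^1e^{-(t-t')^2/\sigma}f(t')\,dt'}{\int_0^1e^{-(t-t')^2/\sigma}\,dt'} .$$
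They have norm one, and $\Gamma_\sigma f\to f$ uniformly as $\sigma\to0$. Consequently, each point of $H(U)$ has a neighborhood on which all sufficiently small $\sigma$ satisfy
$$\|\Gamma_\sigma f-f\|\le\eta/4\qquad\text{for all }f\in\mathcal M\cup\{y\}, \tag{9}$$
uniformly for $y$ in that neighborhood. A partition of unity on the metric space $H(U)$ gives a continuous function $\sigma(y)>0$ for which (9) holds.

Fix $y$ and write $\Gamma=\Gamma_{\sigma(y)}$. By (F2), $\Gamma H$ is an incrementally OVD memory. Applying (8) to it gives $m\in\mathcal M$ with
$$\|\Gamma(m-y)\|=a_n(\Gamma(m-y)). \tag{10}$$

This $m$ is unique. Suppose that $m$ and $m'$ both satisfy (10), with norms $d\ge d'$. Choose $t_0<\dots<t_n$ with $\Gamma(m-y)(t_i)=(-1)^id$. Then
$$(-1)^i\,\Gamma(m-m')(t_i)\ge d-d'\ge0,$$
and (F2) forces $m=m'$.

Define $Py=m$. If $y_l\to y$, every limit point of $Py_l$ in the compact set $\mathcal M$ satisfies (10). So $P$ is continuous. By (9) and (10),
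$$\|m-y\|\le a_n(\Gamma(m-y))+\eta/2\le a_n(m-y)+\eta\le r_n(H)+\eta .$$
Taking $E=\mu\circ P\circ H$, and $D=\mu^{-1}$ on $\mu(\mathcal M)$, proves the right inequality in (2).

**Statement 3.** Let $y=(Hu(t_i))_i$ and $y'=(Hv(t_i))_i$. Exchanging $u$ and $v$ if necessary, assume $(-1)^i(y_i-y_i')>0$ for all $i$. Let $Q\subset\mathbb R^{n+1}$ be the open box with opposite corners $y$ and $y'$. Use the construction (6) with $n+1$ in place of $n$, and put
$$p(\xi)=(Hb_\xi(t_i))_{0\le i\le n},\qquad\xi\in[-1,1]^{n+1}.$$

**Lemma 2.** *The map $p$ sends the boundary of the cube outside $Q$. Every continuous $q:[-1,1]^{n+1}\to\mathbb R^{n+1}$ that agrees with $p$ on the boundary takes every value in $Q$.*

*Proof.* On the boundary, (6) gives $b_\xi\in B_n$ or $-b_\xi\in B_n$. By (7) and (1), these cases give respectively
$$a_n(y-p)=0\qquad\text{or}\qquad a_n(p-y')=0. \tag{11}$$
Both quantities are positive when $p\in Q$. This proves the first claim.

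Let $\mathbf e=(1,-1,1,\dots)$, and choose $\eta>0$ so that $c=y-\eta\mathbf e\in Q$. Any point of $Q$ can be moved to $c$ by a homeomorphism of $\mathbb R^{n+1}$ that is the identity outside $Q$. It therefore suffices to show that every such $q$ takes the value $c$.

Consider the $n+1$ functions
$$\Delta_0(q-y),\ \dots,\ \Delta_{n-1}(q-y),\ \Delta_n(q-c).$$
The first $n$ have the signs required in (F4), by (5)–(7). On the face $\xi_n=1$, (11) gives $a_n(c-q)\le a_n(y-q)=0$. On the face $\xi_n=-1$, it gives $a_n(q-c)\le a_n(q-y')=0$. So the last function also has the required signs, and all of them vanish at some $\xi$.

At that point, Lemma 1 applied to the $n+1$ entries of $q-y$ shows that $q-y$ is a multiple of $\mathbf e$. Hence $q-c=\theta\mathbf e$ for some real $\theta$. Finally, $\theta=\Delta_n(q-c)=0$. ∎

Taking $q=p$ proves statement 3 on $Q$. It extends to the closure of $Q$ by compactness.

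**Statement 4.** The claim is trivial if $r_n(H)=0$. Otherwise let $0<d<r_n(H)$, and suppose for a contradiction that
$$b,b'\in B_{n+1},\quad E(b)=E(b')\quad\Longrightarrow\quad\|Hb-Hb'\|\le d. \tag{12}$$
Choose $u$, $v$ and the $t_i$ so that all sides of $Q$ are longer than $d$. Choose a closed box $Q'=\prod_i[\alpha_i,\beta_i]\subset Q$ whose sides are also longer than $d$, and let $c$ be its center. By (12), the compact sets
$$A_i^+=\{E(b_\xi):p_i(\xi)\ge\beta_i\},\qquad A_i^-=\{E(b_\xi):p_i(\xi)\le\alpha_i\}$$
are disjoint for each $i$.

Take a smooth map $\psi:\mathbb R^n\to\mathbb R^{n+1}$ with $\psi_i=\pm1$ on $A_i^\pm$. Its image has measure zero. After subtracting a small constant vector, $\psi$ never vanishes and $\pm\psi_i>0$ on $A_i^\pm$.

Let $\lambda:\mathbb R^{n+1}\to[0,1]$ be continuous, equal to $0$ on $Q'$ and to $1$ outside $Q$. Writing $p=p(\xi)$, define
$$q(\xi)=c+\lambda(p)(p-c)+(1-\lambda(p))\,\psi(E(b_\xi)).$$
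Then $q=p$ on the boundary of the cube. If $p\in Q'$, then $q-c=\psi(E(b_\xi))\ne0$. If $p\notin Q'$, then for some $i$ the numbers $p_i-c_i$ and $\psi_i(E(b_\xi))$ have the same strict sign, so again $q\ne c$. This contradicts Lemma 2.

Thus (12) fails for every $d<r_n(H)$. Compactness of $B_{n+1}$ gives statement 4. Any decoder errs by at least $r_n(H)/2$ on one of $b$ and $b'$, which is the left inequality in (2). ∎

### B. Proofs of Corollaries 1 and 2

The condition on sign changes in Corollary 1 says that $r_n(H)=0$. If $H$ factors, then $s_n(H)=0$, and $r_n(H)=0$ by (2). Conversely, if $r_n(H)=0$, the moment map $\mu$ is injective on all of $H(U)$, and $E=\mu\circ H$ gives the factorization.

In Corollary 2, $H$ inherits the incremental OVD property pair by pair. For each pair $u,v$ and the corresponding $K$, the left inequality in (2) gives
$$a_n(Hu-Hv)=a_n(Ku-Kv)\le r_n(K)\le2s_n(K).$$
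Take the supremum over $u,v$, and apply the right inequality in (2) to $H$. ∎

### C. Proof of Theorem 2

Rescale time and current so that $C_1=G_1=1$. Then $\tau=1$, and the slowest time constant becomes $\Lambda$, the original ratio $T/\tau$. On $\mathbb R^N$, use the inner product $\langle\cdot,\cdot\rangle_C$ with weights $C_i$, and put
$$\mathcal E(z)=\sum_{i=1}^NG_i(z_i-z_{i-1})^2,\qquad z_0=0 .$$
We have $|z_1|\le\|z\|_C$ and $\|z\|_C^2\le\Lambda\mathcal E(z)$. The constant vector gives $1\le\sum_iC_i\le\Lambda$.

The difference of two solutions of (3) solves a linear ladder
$$C_i\dot w_i=k_i(t)(w_{i-1}-w_i)-k_{i+1}(t)(w_i-w_{i+1})-\ell_i(t)w_i. \tag{13}$$
Here $w_0$ is the difference of the inputs. The coefficients are bounded and measurable, with $G_i\le k_i\le\kappa G_i$, $\ell_i\ge0$ and $k_{N+1}=0$.

Write (13) as $\dot w=-A(t)w+k_1w_0e_1$. Since $\langle z,Az\rangle_C\ge\mathcal E(z)$, its transition matrix satisfies
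$$\|\Phi(t,s)\|_C\le e^{-(t-s)/\Lambda}\qquad(t\ge s). \tag{14}$$

The cube $[-1,1]^N$ is invariant under (3). With (14), this shows that each $u\in U$ determines a unique bounded solution. Its state $Vu$ at time $0$ depends continuously on $u$, and its free response tends to zero. Hence $H$ is a memory.

For any admissible coefficients in (13), define
$$Ww_0=\int_{-\infty}^0\Phi(0,s)e_1k_1(s)w_0(s)\,ds,\qquad Kw_0(t)=\big(\Phi(t,0)Ww_0\big)_1 .$$
For each pair $u,v\in U$, there are coefficients for which
$$Vu-Vv=Wu-Wv,\qquad Hu-Hv=Ku-Kv. \tag{15}$$

The next lemma is an input-output form of the sign-counting property of tridiagonal systems [15], [16], [21].

**Lemma 3.** *If $w_0$ is bounded and $\widetilde w_0\in\Sigma_k$, then $Ww_0\in\Sigma_k$ and $Kw_0\in\Sigma_k$.*

*Proof.* The vector $Ww_0$ is a limit of sums $\sum_{j=1}^L\Phi(0,s_j)e_1\alpha_j$, where $0>s_1>\dots>s_L$ and $(\alpha_1,\dots,\alpha_L)\in\Sigma_k$. Such a sum is computed from the vector $(\alpha_1,\dots,\alpha_L,0,\dots,0)$, with $N$ trailing zeros, by repeating two operations:

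- merge the last remaining $\alpha_j$ with the next entry by adding them;
- apply $\Phi(s_{j-1},s_j)$ to the last $N$ entries, where $s_0=0$.

Both operations are totally nonnegative, the second by (F3). Since $\Sigma_k$ is closed, (F1) gives $Ww_0\in\Sigma_k$.

Samples of $Kw_0$ at increasing times are obtained from $Ww_0$ in a similar way. Advance the last $N$ entries to the next sampling time, duplicate the first of them, and repeat. At the end, delete the last $N$ entries. These operations are also totally nonnegative. So every sample sequence lies in $\Sigma_k$, and (1) gives $Kw_0\in\Sigma_k$. ∎

The following estimate combines exponential weights, as in heat kernel bounds [22], with the trace formula for the contraction of volumes [23].

**Lemma 4.** *There is an absolute constant $c_0$ such that, for $0<\delta\le\frac12$ and any admissible coefficients, some linear map $W'$, continuous on $U$, satisfies*
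$$\operatorname{rank}W'\le c_0\sqrt\kappa\log^2(\kappa\Lambda/\delta),\qquad\sup_{w_0\in U}\|Ww_0-W'w_0\|_C\le\delta .$$

*Proof.* We first treat inputs supported on one octave $[-2\theta,-\theta]$. Fix $\rho\ge1$ and set
$$\lambda=\rho/\theta,\qquad\gamma=1/(8\sqrt\kappa),\qquad m=\lceil\rho/\gamma\rceil .$$

*Step 1: cells.* For a set of consecutive nodes $J=\{a,\dots,b\}$, put
$$C_J=\sum_{i=a}^bC_i,\qquad R_J=\sum_{i=a+1}^b1/G_i .$$
Let $\|z\|_J^2$ and $\mathcal E_J(z)$ be the parts of $\|z\|_C^2$ and $\mathcal E(z)$ with these same two index ranges. By Cauchy–Schwarz,
$$|z_i-z_j|^2\le R_J\,\mathcal E_J(z)\qquad(i,j\in J). \tag{16}$$

Starting at node $1$, cut the ladder into consecutive cells. End each cell at the first node for which $R_JC_J\ge1/\lambda$, and call such a cell complete. Only the last cell can be incomplete.

After its last node is removed, any cell is empty or satisfies $R_JC_J<1/\lambda$. By (16),
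$$\lambda\|z\|_J^2\le\mathcal E_J(z)\quad\text{if }z\text{ vanishes at both end nodes of the cell }J. \tag{17}$$
On a complete cell, (16) and $\min_Jz_i^2\le\|z\|_J^2/C_J$ give
$$R_J^{-1}\max_Jz_i^2\le2\lambda\|z\|_J^2+2\mathcal E_J(z). \tag{18}$$

*Step 2: weights.* Set $\phi_0=\phi_1=0$. If nodes $i-1$ and $i$ lie in the same complete cell $J$, let $\phi_i-\phi_{i-1}=\gamma/(G_iR_J)$. Otherwise let $\phi_i=\phi_{i-1}$. Thus $\phi$ increases by $\gamma$ across each complete cell. We also write $\phi$ for the diagonal matrix with entries $\phi_1,\dots,\phi_N$.

For $0\le\beta\le1$, direct expansion gives
$$\langle z,e^{\beta\phi}Ae^{-\beta\phi}z\rangle_C=\langle z,Az\rangle_C-2\sum_ik_i\big[\cosh\big(\beta(\phi_i-\phi_{i-1})\big)-1\big]z_iz_{i-1}.$$
Since $\cosh t-1\le t^2$ for $|t|\le1$, a complete cell contributes at most $2\kappa\gamma^2R_J^{-1}\max_Jz_i^2$ to the subtracted term. Using (18) and $4\kappa\gamma^2=1/16$, we obtain
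$$\langle z,e^{\beta\phi}Ae^{-\beta\phi}z\rangle_C\ge\tfrac12\mathcal E(z)-\tfrac{\lambda}{16}\|z\|_C^2. \tag{19}$$

While the input acts, put $z=e^\phi w$. The forcing term has norm at most $\kappa$, because $\phi_1=0$. Since $z(-2\theta)=0$, (19) gives
$$\|z(-\theta)\|_C\le\kappa\theta e^{\rho/16}. \tag{20}$$

*Step 3: removing the weight.* On $[-\theta,0]$, put $z=e^{\beta\phi}w$ with $\beta=-t/\theta$. Then $z(0)=Ww_0$ and
$$\dot z=-B(t)z,\qquad B=\phi/\theta+e^{\beta\phi}Ae^{-\beta\phi}.$$
By (19),
$$\langle z,Bz\rangle_C\ge\mathcal F(z)-\tfrac\lambda{16}\|z\|_C^2,\qquad\mathcal F(z)=\tfrac12\mathcal E(z)+\theta^{-1}\langle z,\phi z\rangle_C\ge0 .$$

Beyond the first $m$ cells we have $\phi_i/\theta\ge\lambda$. Require $z$ to vanish at the end nodes of the first $m$ cells, or of all cells if there are fewer. By (17), $\mathcal F(z)\ge\frac\lambda2\|z\|_C^2$ on this subspace, whose codimension is at most $2m$.

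Every subspace of dimension $4m$ meets it in dimension at least $2m$. The trace of the compression of $B(t)$ to any subspace of dimension $4m$ is therefore at least
$$2m\cdot\frac\lambda2-4m\cdot\frac\lambda{16}=\frac{3m\lambda}4 .$$
By Liouville's formula, the map $z(-\theta)\mapsto z(0)$ multiplies $4m$-dimensional volumes by at most $e^{-3m\rho/4}$. Its $4m$th largest singular value is thus at most $e^{-3\rho/16}$.

Truncate its singular value decomposition and use (20). The contribution of the octave to $W$ is approximated with
$$\text{rank at most }4m\qquad\text{and error at most }\kappa\theta e^{-\rho/8}. \tag{21}$$
If $N<4m$, this holds without truncation.

*Step 4: summing over octaves.* Let $X=\kappa\Lambda/\delta\ge2$, $\theta_-=\delta/(3\kappa)$ and $\theta_+=\Lambda\log(3X)$. By (14), the part of the input younger than $\theta_-$ contributes at most $\delta/3$ to $Ww_0$. So does the part older than $\theta_+$.

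The remaining ages are covered by the octaves with $\theta=2^j\theta_-<\theta_+$, $j\ge0$. There are $O(\log X)$ of them, and their values of $\theta$ sum to at most $2\theta_+$. Choose
$$\rho=8\log(6\kappa\theta_+/\delta)=O(\log X).$$
The errors in (21) then sum to at most $\delta/3$, and the ranks sum to $O(\sqrt\kappa\log^2X)$. ∎

**Statement 1.** By Lemma 3, each $K$ is a linear incrementally OVD memory. By Lemma 4 and (14), $s_n(K)\le\delta$ for
$$n\ge n_\delta:=\big\lfloor c_0\sqrt\kappa\log^2(\kappa\Lambda/\delta)\big\rfloor .$$
Apply Corollary 2, using (15), with $\delta=\epsilon/2$.

**Statement 2.** We apply Theorem 1 to the charge profile of the ladder. For $x\in\mathbb R^N$, let $\chi x\in C[0,\infty]$ be the piecewise linear function with values
$$\chi x(i-1)=\sum_{j\ge i}C_jx_j\qquad(1\le i\le N+1),$$
extended by zero. The linear map $\chi$ is injective and satisfies $\|\chi x\|\le\sqrt\Lambda\,\|x\|_C$. It preserves each $\Sigma_k$, because the matrix of weighted partial sums is totally nonnegative.

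Let $n=n_\delta$. By Lemmas 3 and 4 and Corollary 2, $\chi V$ is an incrementally OVD memory with $r_n(\chi V)\le2\sqrt\Lambda\,\delta$. By statement 2 of Theorem 1, $V(B_n)$ is homeomorphic to a compact set $Z\subset\mathbb R^n$, and there is a continuous map $\Pi:V(U)\to V(B_n)$ with
$$\|\chi(\Pi x-x)\|\le3\sqrt\Lambda\,\delta .$$

The vector $w=\Pi x-x$ has the form $Vb-Vu$ with $b\in B_n$, so $w\in\Sigma_n$ by Lemma 3. On each of its $n+1$ sign intervals, the sum of $C_i|w_i|$ is a difference of two values of $\chi w$. Since $|w_i|\le2$,
$$\|\Pi x-x\|_C^2\le2\sum_iC_i|w_i|\le12(n+1)\sqrt\Lambda\,\delta=:\zeta^2. \tag{22}$$

Let $\Psi(x,a)$ be the state of (3) reached from $x$ after time $h$ under the constant input $a\in[-1,1]$. By time-invariance, $\Psi(\cdot,a)$ maps $V(U)$ into itself. Define
$$\hat x_0=\Pi Vu,\qquad\hat x_{j+1}=\Pi\,\Psi(\hat x_j,u_j),$$
and read out the first entry of $\hat x_j$. Transporting these maps to $Z$ defines $E$, $F$ and $R$. By (14) and (22), and because $h\le1\le\Lambda$,
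$$\|\hat x_j-x(jh)\|_C\le\frac{\zeta}{1-e^{-h/\Lambda}}\le\frac{2\Lambda\zeta}h\qquad(j\ge0).$$

It remains to choose $\delta$. Let $Y=\kappa\Lambda/(h\epsilon)\ge2$ and $\delta=Y^{-L}$, with $L\ge6$. Then
$$n\le c_0\sqrt\kappa\,(L+1)^2\log^2Y,$$
and in particular $n+1\le(c_0+1)(L+1)^2Y^3$. Hence
$$\Big(\frac{2\Lambda\zeta}{h\epsilon}\Big)^2\le48(n+1)Y^{3-L}\le48(c_0+1)(L+1)^2\,2^{6-L}.$$
A sufficiently large absolute constant $L$ makes the right side at most one.

**Statement 3.** Let $\nu=n^{-1/2}$ and $\alpha_j=e^{j\nu}$ for $0\le j\le n$. Consider the relaxation system with transfer function
$$\widehat g(s)=\frac1{n+1}\sum_{j=0}^n\frac{\alpha_j}{s+\alpha_j}.$$
The function $1/\widehat g-1$ is an RC admittance that vanishes at $s=0$ and has a pole at infinity. Its Cauer expansion [24] realizes $\widehat g$ as a linear ladder (3), with $G_1=1$ and no leaks. This ladder has $T=1/\alpha_0=1$ and
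$$1/\tau=\lim_{s\to\infty}s\,\widehat g(s)\le e^{\sqrt n}.$$

With $\varphi_j(t)=\sqrt{2\alpha_j}\,e^{-\alpha_jt}$, its Hankel operator is
$$Hu=\frac1{2(n+1)}\sum_j\langle\varphi_j,\widetilde u\rangle_{L_2}\,\varphi_j .$$
The Gram matrix of the $\varphi_j$ is the Toeplitz matrix with entries $\operatorname{sech}((i-j)\nu/2)$. By Poisson summation, its symbol is
$$\frac{2\pi}\nu\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi l)}\nu\ \ge\ e^{-\pi^2/\nu}=:\vartheta\qquad(|\omega|\le\pi).$$
So all eigenvalues of the Gram matrix are at least $\vartheta$.

Let $\mathcal V$ be the span of the $\varphi_j$. For $\widetilde u\in\mathcal V$, we obtain
$$\|Hu\|_{L_2}\ge\frac{\vartheta}{2(n+1)}\|u\|_{L_2}.$$
The coefficients of any $f\in\mathcal V$ have absolute sum at most $\sqrt{(n+1)/\vartheta}\,\|f\|_{L_2}$. With $M=\sqrt{2(n+1)/\vartheta}$, this gives
$$\|f\|\le M\sqrt{\alpha_n}\,\|f\|_{L_2},\qquad\|f\|_{L_1}\le M\|f\|_{L_2}.$$
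The second inequality and $\|f\|_{L_2}^2\le\|f\|\,\|f\|_{L_1}$ give $\|f\|_{L_2}\le M\|f\|$. Therefore, for $\widetilde u\in\mathcal V$ with $\|\widetilde u\|=1$,
$$\|Hu\|\ge\frac{\vartheta^2}{4(n+1)^2\sqrt{\alpha_n}}\ge e^{-c\sqrt n}.$$

These inputs form an $n$-sphere in $U$. By the Borsuk–Ulam theorem, any continuous encoder into $\mathbb R^n$ identifies some pair $u,-u$ on it. Hence $s_n(H)\ge e^{-c\sqrt n}$. ∎

## References

[1] V. M. Adamjan, D. Z. Arov, and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Math. USSR-Sbornik*, vol. 15, 1971.

[2] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[3] D. Wu and R. Sepulchre, "A scale-space theory of memory," arXiv:2611.12316, 2026.

[4] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

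[5] C. Grussler and R. Sepulchre, "Variation diminishing linear time-invariant systems," *Automatica*, vol. 136, 2022.

[6] B. M. Shali and R. Sepulchre, "Completely monotone memory systems," arXiv:2611.12559, 2026.

[7] C. A. Micchelli and A. Pinkus, "On $n$-widths in $L^\infty$," *Trans. Amer. Math. Soc.*, vol. 234, 1977.

[8] K. Yu. Osipenko, "On the precise values of $n$-widths for classes defined by cyclic variation diminishing operators," *Sb. Math.*, vol. 188, 1997.

[9] J. M. A. Scherpen, "Balancing for nonlinear systems," *Systems Control Lett.*, vol. 21, 1993.

[10] A. Cohen and R. DeVore, "Kolmogorov widths under holomorphic mappings," *IMA J. Numer. Anal.*, vol. 36, 2016.

[11] M. Ortiz and P. Pedregal, "Optimal history encoding for elastic-plastic hereditary laws: Sharp input and constitutive approximation," arXiv:2607.09974, 2026.

[12] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

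[13] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[14] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[15] B. Schwarz, "Totally positive differential systems," *Pacific J. Math.*, vol. 32, 1970.

[16] M. Margaliot and E. D. Sontag, "Revisiting totally positive differential systems: A tutorial and new results," *Automatica*, vol. 101, 2019.

[17] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.

[18] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[19] L. Tornheim, "On $n$-parameter families of functions and associated convex functions," *Trans. Amer. Math. Soc.*, vol. 69, 1950.

[20] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.

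[21] J. Smillie, "Competitive and cooperative tridiagonal systems of differential equations," *SIAM J. Math. Anal.*, vol. 15, 1984.

[22] E. B. Davies, *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[23] R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed. Springer, 1997.

[24] E. A. Guillemin, *Synthesis of Passive Networks*. Wiley, 1957.
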